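# Estimating Expected Signatures on Arbitrary Grids: Sharp Rates and Minimax Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected signature of a continuous-time process is usually estimated by averaging the signatures of linearly interpolated observations. Lucchese, Pakkanen and Veraart proved that this estimator is consistent and asymptotically normal under four alternative regularity assumptions, along nested grids with summable powers of the mesh. We replace the four assumptions by a single weaker one, lower the admissible regularity from $1/4$ to the Kolmogorov threshold, allow arbitrary grids, and find the sharp discretization rate. A second criterion covers rough Volterra processes with stochastic volatility. Consistency holds however slowly the mesh vanishes, and under strong mixing the central limit theorem holds exactly when the bias is negligible. For Itô processes and $N$ samples, a mesh of order $o(N^{-1})$ suffices, where the earlier theorem needs $o(N^{-3})$. Matching lower bounds show that no estimator has a better worst-case rate.

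## 1 Introduction

The signature $S(X)$ of a path $X:[0,1]\to\mathbb R^d$ of bounded variation consists of the iterated integrals
$$S^j(X)=\int_{0<t_1<\dots<t_j<1}dX_{t_1}\otimes\dots\otimes dX_{t_j},\qquad j\ge0 .$$
For a rougher random path it is defined as a limit of the signatures of the linear interpolations $X^\pi$ along partitions $\pi$. Under a growth condition, its mean $\phi=\mathbb E S(X)$ determines its law (Chevyrev and Lyons, 2016). This makes $\phi$ a useful summary of a collection of data streams. Given $N$ discretely observed paths, one estimates $\phi$ by the average of their interpolated signatures.

Existing guarantees for this estimator are of two kinds. The first kind uses a model.

- For Gaussian processes, the interpolated signatures converge under covariance conditions (Coutin and Qian, 2002; Friz and Victoir, 2010), with rates due to Friz and Riedel (2014).
- Abi Jaber et al. (2026) give sharp strong and weak rates for Brownian motion.
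- Huber (2026) treats a class of Gaussian processes of roughness $H$ with independent, identically distributed components. He finds a bias of order $|\pi|^{\min(2H,4H-1)}$, minimax rates and a central limit theorem (CLT).

The second kind is model-free. Lucchese, Pakkanen and Veraart (2025), henceforth LPV, derive an in-fill rate from conditional moments of the increments (their Theorem 2.8). They deduce consistency and a CLT (their Theorem 2.10). They assume that the signature exists, that the grids approximate it, and that the grids are nested with summable powers of the mesh. Schenck (2026) proves finite-sample bounds for general stationary processes. He takes the in-fill rate as a hypothesis, and verifies it for paths of bounded variation, Gaussian semimartingales and fractional Ornstein–Uhlenbeck processes.

We give a sharp form of the model-free theory. Our first contribution is an in-fill bound valid on every partition (Theorem 2.3). Suppose that $X$ is $\alpha$-Hölder in $L^p$ with $\alpha>1/p$. Suppose also that the product of two adjacent increments in $[s,t]$ has conditional mean of order $(t-s)^\beta$ given the past, with $\beta>1$. Then the signature exists, and the interpolation error is $O(|\pi|^\eta)$ with
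$$\eta=\min\Big\{\beta-1,\ \frac{\alpha p-1}{p-2}\Big\}.$$
This hypothesis contains all four cases of LPV. A second hypothesis allows infinite quadratic variation and applies to non-Gaussian Volterra processes.

Our second contribution is a long-span theorem that contains Theorem 2.10 of LPV and needs much coarser grids (Theorem 2.5). Our third is the minimax rate $N^{-1/2}+|\pi|^\eta$ for both classes (Theorem 2.8). In particular, the smaller bias found in Gaussian models is not available to any estimator under model-free assumptions. We also show that one of the exponents stated by LPV needs correcting (Proposition 2.9).

## 2 Theory

Let $X=\{X_t,\ t\in[0,1]\}$ be a continuous $\mathbb R^d$-valued process with $X_0=0$, adapted to a complete filtration $(\mathcal F_t)$. Other horizons follow by rescaling time. We write $X_{s,t}=X_t-X_s$ and $\mathbb E_s=\mathbb E(\,\cdot\mid\mathcal F_s)$. Tensors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm. We often write tensor products by juxtaposition, with $[x,y]=xy-yx$.

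Partitions are deterministic, $|\pi|$ is the mesh of $\pi$, and $D_n$ is the dyadic partition of mesh $2^{-n}$. By Chen's relation, $S(X^\pi)$ is the time-ordered product $\prod_{[s,t]\in\pi}e^{X_{s,t}}$.

**Definition 2.1** (after LPV). The process $X$ is *canonical geometric of order $q$* if the step-$\lfloor q\rfloor$ lifts of $X^\pi$ converge in probability, in the $q$-variation metric, along some sequence of partitions with vanishing mesh. Then $S(X)$ denotes the signature of the limit. A sequence of partitions with vanishing mesh is *signature-defining* if, along it, $S^j(X^\pi)\to S^j(X)$ in probability for every $j$.

### 2.1 Expected Signature Estimation

Let $\{X^n,\ n\ge1\}$ be a stationary sequence of paths, each distributed as $X$. They may be independent copies or consecutive pieces of one trajectory. The $n$-th path is observed on a partition $\pi_{N,n}$. For a finite collection $\mathbf I$ of words of length at most $k$, put
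$$\phi=\mathbb E S^{\mathbf I}(X),\qquad \hat\phi_N=\frac1N\sum_{n=1}^NS^{\mathbf I}(X^{n,\pi_{N,n}}),\qquad \bar\phi_N=\frac1N\sum_{n=1}^NS^{\mathbf I}(X^n).$$
The error of $\hat\phi_N$ is the sum of an in-fill term $\hat\phi_N-\bar\phi_N$ and a long-span term $\bar\phi_N-\phi$.

#### 2.1.1 In-fill asymptotics

The triangle with vertices $X_s,X_u,X_t$ has signed area and centroid
$$A_{s,u,t}=\tfrac12[X_{s,u},X_{u,t}],\qquad G_{s,u,t}=\tfrac13(X_s+X_u+X_t).$$

**Assumption 2.2.** Fix $K>0$, $p\ge4$, $\alpha\in(0,1]$ and $\beta>1$ with $\beta\ge2\alpha$. Each condition below is understood for all $0\le v\le s<u<t\le1$.

- **(A$\alpha$)** $\|X_{s,t}\|_p\le K(t-s)^\alpha$.
- **(B$\beta$)** $\|\mathbb E_s(X_{s,u}\otimes X_{u,t})\|_{p/2}\le K^2(t-s)^\beta$.
- **(C$\beta$)** $\|\mathbb E_vA_{s,u,t}\|_{p/2}\le K^2(t-s)^\beta(t-v)^{2\alpha-\beta}$, and
$$\big\|\mathbb E_v\big([G_{s,u,t}-X_v,\ A_{s,u,t}]\big)\big\|_{p/3}\le K^3(t-s)^\beta(t-v)^{3\alpha-\beta}.$$

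The restriction $\beta\ge2\alpha$ costs nothing, since (A$\alpha$) gives the other bounds with $\beta=2\alpha$, up to a constant. The symbol $\lesssim$ hides constants that depend only on $d,p,\alpha,\beta,K$. In long-span statements they may also depend on $\mathbf I$ and on the mixing coefficients.

**Theorem 2.3.** *Put $\zeta=(\alpha p-1)/(p-2)$. Assume one of the following, and define $\eta$ accordingly:*

- *(a) (A$\alpha$) and (B$\beta$) hold with $\alpha>1/p$. Set $\eta=\min\{\beta-1,\zeta\}$.*
- *(b) (A$\alpha$) and (C$\beta$) hold with $\alpha>1/4$, $p\ge6$ and $\beta\ne2\alpha+\frac12$. Set $\eta=\min\{\beta-1,2\alpha-\frac12\}$.*

*Then $X$ is canonical geometric of every order $q\in(1/\alpha,p)$, and every sequence of partitions with vanishing mesh is signature-defining. For every integer $1\le j\le p$ and every partition $\pi$,*
$$\|S^j(X)\|_{p/j}\lesssim1,\qquad \|S^j(X^\pi)-S^j(X)\|_{p/j}\lesssim|\pi|^\eta. \tag{1}$$

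*Proof.* See Appendix B.1. ∎

If $\beta=2\alpha+\frac12$ in (b), the theorem can be applied with any slightly smaller $\beta$.

**Remark 2.4.** LPV take $p=mk$ with $m\ge2$, so $p\ge4$ except in the trivial case $k=1$. Besides (A$\alpha$), they use three conditions:

- (A$\delta$), which asks that $\|\mathbb E_sX_{s,t}\|_p=O((t-s)^\delta)$;
- (A$\beta$), the version of (B$\beta$) that conditions on the increments both before $s$ and after $t$;
- (A$\gamma$), a third-order analogue of (A$\beta$).

By the tower property, (A$\beta$) implies (B$\beta$), and (A$\alpha$) together with (A$\delta$) implies (B$\beta$) with $\beta=\alpha+\delta$. Hence (a) contains each of their cases. Their rate, along nested partitions, is $\sum_{n'\ge n}|\pi_{n'}|^\epsilon$, with $\epsilon$ as follows.

| Case in LPV | Their exponent $\epsilon$ | Exponent $\eta$ in (a) |
|---|---|---|
| (i) $\alpha>\frac12$ | $2\alpha-1$ | $2\alpha-1$ |
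| (ii) $\alpha=\frac12$, (A$\delta$) with $\delta\ge1$ | $\frac12$ | $\frac12$ |
| (iii) $\frac13<\alpha\le\frac12$, (A$\beta$) | $\min\{\beta,3\alpha\}-1$ | $\min\{\beta-1,\zeta\}$ |
| (iv) $\frac14<\alpha\le\frac13$, (A$\beta$), (A$\gamma$) | $\min\{\beta,\gamma,4\alpha\}-1$ | $\min\{\beta-1,\zeta\}$, without (A$\gamma$) |
| $\frac1p<\alpha\le\frac14$ | not covered | $\min\{\beta-1,\zeta\}$ |

For $\alpha<\frac12$ we have $\zeta\ge2\alpha-\frac12>3\alpha-1$. In case (iv) the stated $\epsilon$ can exceed $\eta$. Whenever it does, it exceeds $\zeta$, and Proposition 2.9 shows that the stated rate fails. The second-order terms in their proof carry the exponent $2\alpha-\frac12$, which is missing from their final formula.

#### 2.1.2 Long-span asymptotics

Let $\mathsf a(n)$ be the strong mixing coefficients of $\{X^n\}$, and put
$$\kappa_N=\frac1N\sum_{n=1}^N|\pi_{N,n}|^\eta,\qquad b_N=\mathbb E\hat\phi_N-\phi .$$

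**Theorem 2.5.** *Let $X$ satisfy (a) or (b), let $m=p/k\ge1$, and let the partitions $\pi_{N,n}$ be arbitrary.*

1. *We have $|b_N|\le\|\hat\phi_N-\bar\phi_N\|_m\lesssim\kappa_N$. If $\{X^n\}$ is ergodic and $\kappa_N\to0$, then $\hat\phi_N\to\phi$ in $L^m$.*

2. *Suppose that $m>2$ and $\sum_n\mathsf a(n)^{1-2/m}<\infty$, or that $m\ge2$ and the paths are independent. Then $\|\hat\phi_N-\phi\|_2\lesssim N^{-1/2}+\kappa_N$. If $\kappa_N\to0$, then*
$$\sqrt N(\hat\phi_N-\phi-b_N)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma),\qquad \Sigma=\Gamma_0+\sum_{n\ge1}(\Gamma_n+\Gamma_n^{\mathsf T}),$$
*where $\Gamma_n=\operatorname{Cov}(S^{\mathbf I}(X^1),S^{\mathbf I}(X^{1+n}))$. In that case $\sqrt N(\hat\phi_N-\phi)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma)$ if and only if $\sqrt N\,b_N\to0$. A sufficient condition is $\sqrt N\,\kappa_N\to0$.*

*Proof.* See Appendix B.2. ∎

The bound in part 1 involves no dependence condition. So when $\sqrt N\kappa_N\to0$, any CLT for $\bar\phi_N$ passes to $\hat\phi_N$.

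**Remark 2.6.** Write $|\Pi(N)|=\max_{n\le N}|\pi_{N,n}|$. For their CLT, LPV require each sequence $\pi_{\cdot,n}$ to be nested, and $\sqrt N\sum_{N'\ge N}|\Pi(N')|^\epsilon\to0$. Summing over $\max(n,N/2)\le N'\le N$ then gives
$$|\pi_{N,n}|^\epsilon=o(N^{-1/2})/(N-n+1),\qquad\text{uniformly in }n\le N.$$
Since $\eta\ge\epsilon/2$ in all four cases, $\kappa_N=o(N^{-3/4})$. Thus Theorem 2.5 contains their Theorem 2.10, including case (iv).

When $|\Pi(N)|\asymp N^{-a}$, their theorem needs $a>1/\epsilon$ for consistency and $a>3/(2\epsilon)$ for the CLT. Ours needs $a>0$ and $a>1/(2\eta)$.

**Corollary 2.7.** *Assume the conditions of Theorem 2.5.2 and $\sqrt N\kappa_N\to0$. Let $L=L_N\to\infty$ be integers with $B=\lfloor N/L\rfloor\to\infty$. Let $\hat\phi_{N,i}$ be the average of the observed signatures with indices $(i-1)L<n\le iL$. Then*
$$\frac LB\sum_{i=1}^B(\hat\phi_{N,i}-\hat\phi_N)(\hat\phi_{N,i}-\hat\phi_N)^{\mathsf T}\xrightarrow{L^1}\Sigma .$$

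*Proof.* See Appendix B.3. ∎

The CLT is therefore feasible with no further hypothesis. Corollary 2.12 of LPV, which concerns $L^2$ convergence of a kernel estimator, needs case (ii), $m>4$ and an assumed rate.

### 2.2 Optimality of the Rates

**Theorem 2.8.** *Let $d\ge2$, $p\ge6$, $\beta\le2$ and $I=(1,2,1)$. Let $\mathcal P$ be the set of laws of processes satisfying (a), or the set of those satisfying (b), with given $K,p,\alpha,\beta$. In case (a), suppose that $\alpha\le\frac12$ or $\eta=\beta-1$. Let $\pi$ be a uniform partition of mesh $h\le\frac13$.*

1. *There are two laws in $\mathcal P$ under which $(X_t)_{t\in\pi}$ has the same distribution, while the values of $\mathbb ES^I(X)$ differ by at least $ch^\eta$.*

2. *For $N$ independent paths observed on $\pi$,*
$$c\,(N^{-1/2}+h^\eta)\le\inf_{\tilde\phi}\sup_{P\in\mathcal P}\mathbb E_P\big|\tilde\phi-\mathbb E_PS^I(X)\big|\le C\,(N^{-1/2}+h^\eta).$$
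*The infimum is over all estimators, and $\hat\phi_N$ attains the upper bound.*

*The constants $c,C>0$ do not depend on $N$ or $h$.*

*Proof.* See Appendix B.4. ∎

So the exponent in (1) cannot be increased on these classes. Moreover, no estimator has bias $o(N^{-1/2})$ uniformly on $\mathcal P$ unless $\sqrt N\kappa_N\to0$. The exponent $\zeta$ is also sharp for a single process, even under the stronger assumptions of LPV.

**Proposition 2.9.** *Let $p\ge4$ and $1/p<\alpha\le\frac12$. There is a continuous planar martingale $X$ that satisfies (A$\alpha$), for which the conditional expectations in (A$\beta$), (A$\gamma$) and (A$\delta$) vanish, and such that, for some $c>0$,*
$$\|S^{(1,2)}(X^{D_n})-S^{(1,2)}(X)\|_2\ge c\,n^{-2}2^{-n\zeta},\qquad n\ge2 .$$

*Proof.* See Appendix B.5. ∎

## 3 Applications

### 3.1 Examples

**Itô processes.** Let $dX_t=\mu_t\,dt+\sigma_t\,dW_t$ with $\sup_t(\|\mu_t\|_p+\|\sigma_t\|_p)<\infty$. Then (a) holds with $\alpha=\frac12$ and $\beta=\frac32$, so $\eta=\frac12$. For uniform grids of mesh $h\asymp N^{-a}$, the CLT holds for $a>1$, where LPV need $a>3$. The number of observations required falls from about $N^4$ to about $N^2$.

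The threshold $1$ cannot be lowered, even for a fixed law. Take $X_t=(W_t,\int_0^t\mu_r\,dr)$ with $\mu_r=\int_0^r(r-u)^{\lambda-1/2}dW_u$ and $\lambda>0$. A cell $[s,t]$ contributes $\int_s^t(\frac12W_{s,t}-W_{s,r})\mu_r\,dr$ to the error at the word $(1,2)$. Since
$$\mathbb E(W_{s,t}\mu_r)=\mathbb E(W_{s,r}\mu_r)=(r-s)^{\lambda+1/2}/(\lambda+\tfrac12),$$
the bias is a nonzero multiple of $h^{\lambda+1/2}$. If $a<1$ and $\lambda$ is small, then $\sqrt N|b_N|\to\infty$.

**Martingales.** For a martingale the left side of (B$\beta$) is zero. So (A$\alpha$) with any $\alpha>1/p$ gives the rate $|\pi|^\zeta$. This covers Brownian motion run on a singular clock.

**Rough Volterra processes.** Conditions (A$\alpha$) and (B$\beta$) force bounded quadratic sums; see (7) below. They therefore exclude fractional Brownian motion with $H<\frac12$, and so do all four cases of LPV. Case (b) handles this regime.

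Let $W$ be a multidimensional two-sided Brownian motion for a filtration $(\mathcal F_t)_{t\in\mathbb R}$. Let $\sigma$ be progressive and matrix-valued, and put $c=\sigma\sigma^{\mathsf T}$. Let $g$ be a real function that vanishes on $(-\infty,0]$ and is $C^1$ on $(0,\infty)$. Consider the continuous version of
$$X_t=\int_{-\infty}^t\big(g(t-r)-g(-r)\big)\sigma_r\,dW_r .$$

**Proposition 3.1.** *Let $H\in(\frac14,\frac12)$, $p\ge6$, $0\le\rho<1-H$ and $3H+\rho>1$. Suppose that*

- *$|g(x)|+x|g'(x)|\le Cx^{H-1/2}$ for $x>0$;*
- *$\sup_r\|c_r\|_{p/2}<\infty$;*
- *$\|c_r-c_{r'}\|_{p/2}\le C|r-r'|^\rho$ for $r,r'\in[0,1]$.*

*Then (A$\alpha$) and (C$\beta$) hold with $\alpha=H$ and $\beta=3H+\rho$. In particular, $\eta=2H-\frac12$ when $\rho>\frac12-H$.*

*Proof.* See Appendix C. ∎

This is the exponent that Friz and Riedel (2014) obtain for Gaussian processes, up to an arbitrarily small loss. Here the volatility is random and may depend on $W$. Examples include Brownian semistationary processes, and solutions of $X_t=\int_0^tg(t-r)f(X_r)\,dW_r$ with $f$ bounded and Lipschitz, for which $\rho=H$. When $H>\frac13$ one may take $\rho=0$, so no regularity of the volatility is needed for convergence.

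## 4 Conclusions

One condition on adjacent increments yields the signature, its approximation rate on every grid, and the asymptotic theory of the empirical expected signature. A second condition gives the same for rough processes. In both classes the plain average is minimax rate-optimal. Our lower bounds concern a common uniform grid and worst-case laws. Smaller classes can have a smaller bias, as in Huber (2026) and Schenck (2026). Under its mixing assumption, Theorem 2.5.2 turns any such bias bound into a CLT on coarser grids.

## A Glossary of Standard Results

**Tensors.** We have $|UV|=|U||V|$. Hence $\|UV\|_{p/(a+b)}\le\|U\|_{p/a}\|V\|_{p/b}$, where $p/0=\infty$. If $Y$ is the signature of a path, then $Y^{-1}$ is the signature of the reversed path, and its $j$-th level satisfies $|(Y^{-1})^j|=|Y^j|$.

**BDG inequality** (Burkholder et al., 1972). For martingale differences $d_i$ in a Euclidean space and $1\le q<\infty$,
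$$\Big\|\max_n\Big|\sum_{i\le n}d_i\Big|\Big\|_q\le C\Big\|\Big(\sum_i|d_i|^2\Big)^{1/2}\Big\|_q .$$
For $q\ge2$ the right side is at most $C(\sum_i\|d_i\|_q^2)^{1/2}$.

**Mixing.** Let $U,V$ be real variables, measurable for two $\sigma$-algebras with strong mixing coefficient $\mathsf a$. Then $|\operatorname{Cov}(U,V)|\le C\mathsf a^{1-2/m}\|U\|_m\|V\|_m$ for $2<m\le\infty$ (Davydov, 1968).

For a centred stationary real sequence in $L^m$ with $m>2$ and $\sum_n\mathsf a(n)^{1-2/m}<\infty$, the autocovariances are absolutely summable. The partial sums divided by $\sqrt N$ converge in law to the centred normal distribution with the long-run variance (Ibragimov, 1962, Theorem 1.7). If that variance is zero, they converge to zero in $L^2$.

**Rough paths.** The following facts are in Friz and Victoir (2010).

- On a free nilpotent group, the Carnot–Carathéodory distance $\mathrm d(x,y)$ is comparable to $\max_j|(x^{-1}y)^j|^{1/j}$ (Chapter 7).
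- For $1/p<a<1$, the $(a-1/p)$-Hölder norm and the $(1/a)$-variation norm of a continuous path $x$ are at most $C\big(\iint \mathrm d(x_s,x_t)^p|t-s|^{-1-ap}\,ds\,dt\big)^{1/p}$ (Corollaries A.2 and A.3).
- Let $q>q'$. On a set of paths that start at the identity and are bounded in $q'$-variation, the $q$-variation distance tends to zero uniformly with the supremum distance. The $q$-variation space is complete (Chapter 8).

Finally, each signature level is a continuous function of a geometric $q$-rough path (Lyons et al., 2007, Theorems 3.7 and 3.10).

## B Proofs of Section 2

### B.1 Proof of Theorem 2.3

> ***Sketch of proof.*** *We first compare partitions that differ by at most one point per cell. Dividing one signature by the other gives a sum of adapted terms, so conditioning on the past is enough. As in stochastic sewing (Lê, 2020) and in LPV, the sum is split into a martingale and conditional means. In case (a) we show that $X$ has bounded quadratic sums and interpolate between $\ell^2$ and $\ell^p$, which produces $\zeta$. In case (b) we condition at all scales. A chain of such comparisons links any partition to the dyadic ones.*

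Call $\pi'\supseteq\pi$ a *simple refinement* of $\pi$ if it has at most one point in the interior of each cell of $\pi$. A *chain* is a finite sequence of partitions in which, of any two consecutive members, one is a simple refinement of the other. The *size* of such a link is the mesh of the coarser member.

**Lemma B.1.** *For every $\pi$ and all large $n$, there is a chain from $\pi$ to $D_n$ whose sizes $h_l$ satisfy $\sum_lh_l^a\le C_a|\pi|^a$ for every $a>0$. There is also a chain from $\pi$ to $D_0$ with $\sum_lh_l^a\le C_a$.*

*Proof.* Choose $n_0$ with $2^{-n_0-1}<|\pi|\le2^{-n_0}$. Let $2^{-n}$ be smaller than every cell of $\pi$. Then
$$\pi,\ \ \pi\cup D_{n_0},\ \ \pi\cup D_{n_0+1},\ \dots,\ \pi\cup D_n,\ \ D_n$$
is a chain with sizes at most $2^{-n_0},2^{-n_0},2^{-n_0-1},\dots,2^{-n}$. For the second claim, append $D_{n-1},\dots,D_0$. ∎

Let $\pi'$ be a simple refinement of $\pi$. Denote the cells of $\pi$ by $[s_i,t_i]$ and their lengths by $\ell_i$. Let $u_i$ be the point added to the $i$-th cell, with $u_i=t_i$ if there is none. Put
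$$x_i=X_{s_i,u_i},\qquad y_i=X_{u_i,t_i},\qquad A_i=\tfrac12[x_i,y_i],\qquad r_i=e^{x_i}e^{y_i}e^{-x_i-y_i}-1.$$
Let $Y_t=S(X^\pi)_{0,t}$ and $\tilde Y_t=S(X^{\pi'})_{0,t}$ be the signatures over $[0,t]$. Superscripts on $r_i$, $Y$ and $\tilde Y$ denote levels.

**Lemma B.2.** *For $t\in\pi$,*
$$\tilde Y_t-Y_t=\Big(\sum_{i:\,t_i\le t}\tilde Y_{s_i}\,r_i\,Y_{s_i}^{-1}\Big)Y_t. \tag{2}$$
*Moreover $r_i^0=r_i^1=0$, $r_i^2=A_i$, $r_i^3=\frac13[2x_i+y_i,A_i]$, and $|r_i^l|\le C_l(|x_i|^l+|y_i|^l)$ for every $l\ge2$.*

*Proof.* Chen's relation gives $\tilde Y_{t_i}Y_{t_i}^{-1}-\tilde Y_{s_i}Y_{s_i}^{-1}=\tilde Y_{s_i}r_iY_{s_i}^{-1}$. Sum over $i$ and multiply by $Y_t$ on the right. The Baker–Campbell–Hausdorff formula gives
$$\log(e^xe^ye^{-x-y})=\tfrac12[x,y]+\tfrac16[2x+y,[x,y]]$$
up to terms of degree at least four. Finally, $r_i^l$ is a homogeneous polynomial of degree $l$ in $x_i$ and $y_i$. ∎

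We will also use *scaling*. For $0\le a<b\le1$, the process $t\mapsto(b-a)^{-\alpha}X_{a,a+(b-a)t}$, with the time-changed filtration, satisfies the same assumptions with the same constants. For (B$\beta$) this uses $\beta\ge2\alpha$.

The main task is the one-step estimate
$$\|S^j(X^{\pi'})-S^j(X^\pi)\|_{p/j}\lesssim|\pi|^\eta,\qquad1\le j\le p. \tag{3}$$

#### B.1.1 The one-step estimate under (a)

For $2\le q\le p$, put
$$V_q(\pi)=\Big\|\Big(\sum_{[s,t]\in\pi}|X_{s,t}|^q\Big)^{1/q}\Big\|_p,\qquad\theta_q=\frac{p(q-2)}{q(p-2)} .$$
By (A$\alpha$), $V_p(\pi)^p\le K^p|\pi|^{\alpha p-1}$. Since $1/q=(1-\theta_q)/2+\theta_q/p$, Hölder's inequality for sums and then for expectations gives $V_q\le V_2^{1-\theta_q}V_p^{\theta_q}$. Hence
$$V_q(\pi)^q\lesssim V_2(\pi)^{q(1-\theta_q)}\,|\pi|^{(q-2)\zeta}. \tag{4}$$

*A martingale estimate.* Let $H_i$ be $\mathcal F_{s_i}$-measurable linear maps on $(\mathbb R^d)^{\otimes2}$. Suppose that $H^*=\max_i|H_i|$ lies in $L^{p/a}$, where $0\le a\le p-2$. We claim that
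$$\Big\|\max_n\Big|\sum_{i\le n}H_i(x_iy_i)\Big|\Big\|_{p/(a+2)}\lesssim\|H^*\|_{p/a}\big(V_4(\pi')^2+|\pi|^{\beta-1}\big). \tag{5}$$
Put $m_i=\mathbb E_{s_i}(x_iy_i)$. By (B$\beta$), $\|\sum_i|m_i|\|_{p/2}\le K^2|\pi|^{\beta-1}$, which controls the terms $H_im_i$. The terms $H_i(x_iy_i-m_i)$ are martingale differences, and their square function is at most
$$H^*\Big\{\Big(\sum_i\big(|x_i|^4+|y_i|^4\big)\Big)^{1/2}+\sum_i|m_i|\Big\}.$$
The BDG inequality with exponent $p/(a+2)\ge1$ and Hölder's inequality give (5).

*Quadratic sums.* The sums of squared increments over $\pi$ and over $\pi'$ differ by $2\sum_i\langle x_i,y_i\rangle$. Take $H_i$ to be the trace in (5), and use (4) with $q=4$. This gives
$$|V_2(\pi)^2-V_2(\pi')^2|\lesssim V_2(\pi')^{2(1-\theta_4)}|\pi|^\zeta+|\pi|^{\beta-1}. \tag{6}$$
Join an arbitrary partition to $D_0$ by Lemma B.1. Let $\bar V<\infty$ be the largest value of $V_2$ on this finite chain. Summing (6) along the chain gives $\bar V^2\lesssim1+\bar V^{2(1-\theta_4)}$. Since $\theta_4>0$, it follows that $\bar V\lesssim1$. With (4) we conclude that, for every partition,
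$$V_q(\pi)^q\lesssim|\pi|^{(q-2)\zeta},\qquad2\le q\le p. \tag{7}$$

*Induction on the level.* Let $M_j(\pi)=\|\max_{t\in\pi}|S^j(X^\pi)_{0,t}|\|_{p/j}$, so that $M_0=1$. Fix $1\le j\le p$, and assume that $M_a(\pi)\lesssim1$ for all $a<j$ and all partitions.

By (2), $\tilde Y_t^j-Y_t^j$ is the sum of the terms
$$\Big(\sum_{i:\,t_i\le t}\tilde Y_{s_i}^a\,r_i^l\,(Y_{s_i}^{-1})^b\Big)Y_t^c,\qquad a+l+b+c=j,\quad l\ge2 .$$
The induction hypothesis controls the maxima of the factors of levels $a$, $b$ and $c$. For $l=2$, apply (5) with
$$H_i(xy)=\tfrac12\tilde Y_{s_i}^a[x,y](Y_{s_i}^{-1})^b,$$
and use $V_4(\pi')^2\lesssim|\pi|^\zeta$. For $l\ge3$, use $\|\sum_i|r_i^l|\|_{p/l}\lesssim V_l(\pi')^l\lesssim|\pi|^\zeta$. Hölder's inequality then yields
$$\Big\|\max_{t\in\pi}|\tilde Y_t^j-Y_t^j|\Big\|_{p/j}\lesssim|\pi|^\eta,$$
which contains (3) at level $j$.

At the added points, $\tilde Y_{u_i}=\tilde Y_{s_i}e^{x_i}$. Therefore
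$$\Big\|\max_i|\tilde Y_{u_i}^j-\tilde Y_{s_i}^j|\Big\|_{p/j}\lesssim\sum_{l=1}^jV_p(\pi')^l\lesssim|\pi|^{\alpha-1/p}.$$
It follows that $|M_j(\pi')-M_j(\pi)|\lesssim|\pi|^\eta+|\pi|^{\alpha-1/p}$. Sum this along a chain to $D_0$ and use $M_j(D_0)\le K^j$. We obtain $M_j(\pi)\lesssim1$ for every partition, which closes the induction.

#### B.1.2 The one-step estimate under (b)

The next lemma is a mixingale bound in the manner of McLeish (1975). Conditioning at a distance, as in (C$\beta$), is the idea behind the shifted sewing lemma of Matsuda and Perkowski (2022).

**Lemma B.3.** *Let $\alpha,\beta,\eta$ be as in (b), and let $2\le q\le p$. Let $\xi_i$ be $\mathcal F_{t_i}$-measurable, with $\|\xi_i\|_q\lesssim\ell_i^{2\alpha}$ and*
$$\|\mathbb E_v\xi_i\|_q\lesssim\ell_i^\beta(t_i-v)^{2\alpha-\beta},\qquad0\le v\le s_i .$$
*Then $\|\sum_i\xi_i\|_q\lesssim|\pi|^\eta$.*

*Proof.* Define $n_i\ge0$ by $2^{-n_i-1}<\ell_i\le2^{-n_i}$. For $0\le n\le n_i$ and $l=\lfloor2^ns_i\rfloor$, put
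$$\xi_{i,n}=\mathbb E_{(l-1)2^{-n}}\,\xi_i\quad\text{if }l\ge1,\qquad\xi_{i,n}=0\quad\text{if }l=0 .$$
Put also $\xi_{i,n_i+1}=\xi_i$ and $d_{i,n}=\xi_{i,n+1}-\xi_{i,n}$. Since $\xi_{i,0}=0$, we have $\xi_i=\sum_{n=0}^{n_i}d_{i,n}$. The hypotheses and $\beta\ge2\alpha$ give $\|d_{i,n}\|_q\lesssim\ell_i^\beta\,2^{n(\beta-2\alpha)}$.

Fix $n$ and write $w=2^{-n}$. For $0\le l<2^n$, let $B_l$ be the sum of $d_{i,n}$ over those $i$ with $n_i\ge n$ and $\lfloor2^ns_i\rfloor=l$. The corresponding cells lie in $[lw,(l+2)w]$ and have length at most $|\pi|\wedge w$. Hence
$$\|B_l\|_q\lesssim(|\pi|\wedge w)^{\beta-1}w^{1+2\alpha-\beta}.$$
The variable $B_l$ is $\mathcal F_{((l+2)w)\wedge1}$-measurable. For $l\ge1$, the tower property gives $\mathbb E_{(l-1)w}B_l=0$. So the $B_l$ with $l\ge1$ in a fixed residue class modulo $3$ are martingale differences. Bounding $B_0$ separately and applying the BDG inequality,
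$$\Big\|\sum_lB_l\Big\|_q\lesssim(|\pi|\wedge w)^{\beta-1}w^{2\alpha+1/2-\beta}.$$

It remains to sum over dyadic $w\le1$. The terms with $w\le|\pi|$ contribute $O(|\pi|^{2\alpha-1/2})$. The others contribute $O(|\pi|^{\beta-1})$ if $\beta<2\alpha+\frac12$, and $O(|\pi|^{2\alpha-1/2})$ if $\beta>2\alpha+\frac12$. ∎

*Levels up to three.* At level one there is no error. Put $G_i=X_{s_i}+\frac13(2x_i+y_i)$, which is the centroid of the $i$-th triangle. Lemma B.2 gives
$$\tilde Y_1^2-Y_1^2=\sum_iA_i,\qquad\tilde Y_1^3-Y_1^3=\sum_i[G_i,A_i]+\Big(\sum_iA_i\Big)X_1 .$$
By (A$\alpha$) and (C$\beta$), Lemma B.3 applies to $\xi_i=A_i$ with $q=p/2$. It also applies to $\xi_i=[G_i,A_i]$ with $q=p/3$, because
$$\mathbb E_v\xi_i=[X_v,\mathbb E_vA_i]+\mathbb E_v\big([G_i-X_v,A_i]\big).$$
This proves (3) for $j\le3$.

*Higher levels.* We use the point-removal argument of Young (1936), as in Lyons' extension theorem and in Friz and Riedel (2014). Let $4\le j\le p$. Assume (3) below level $j$ for all processes satisfying (b) with the given constants. A chain to $D_0$ then gives $\|S^l(X^\pi)\|_{p/l}\lesssim1$ for $l<j$ and all partitions.

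For $a<b$ in $\pi$, put $\Delta_{a,b}=S(X^{\pi'})_{a,b}-S(X^\pi)_{a,b}$. Then $\Delta^1=0$. By scaling, for $1\le l<j$,
$$\|S^l(X^\pi)_{a,b}\|_{p/l}+\|S^l(X^{\pi'})_{a,b}\|_{p/l}\lesssim(b-a)^{l\alpha},\qquad\|\Delta^l_{a,b}\|_{p/l}\lesssim|\pi|^\eta(b-a)^{l\alpha-\eta}.$$
Here $l\alpha-\eta>0$ for $l\ge2$. For $a<c<b$ in $\pi$, Chen's relation gives
$$\Delta^j_{a,b}-\Delta^j_{a,c}-\Delta^j_{c,b}=\sum_{l=1}^{j-1}\Big(\Delta^l_{a,c}\,S^{j-l}(X^{\pi'})_{c,b}+S^l(X^\pi)_{a,c}\,\Delta^{j-l}_{c,b}\Big).$$
The $L^{p/j}$ norm of this expression is $O(|\pi|^\eta(b-a)^\lambda)$, where $\lambda=j\alpha-\eta\ge2\alpha+\frac12>1$.

A partition with $n\ge2$ cells has an interior point whose two neighbours are at most $2/(n-1)$ apart. Remove such points one at a time from the sum $\sum_i\Delta^j_{s_i,t_i}$, keeping the function $\Delta$ fixed. This yields
$$\Big\|\Delta^j_{0,1}-\sum_i\Delta^j_{s_i,t_i}\Big\|_{p/j}\lesssim|\pi|^\eta\sum_{n\ge2}(n-1)^{-\lambda}\lesssim|\pi|^\eta .$$
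Finally, $\|\Delta^j_{s_i,t_i}\|_{p/j}\lesssim\ell_i^{j\alpha}\le|\pi|^\eta\ell_i$ by (A$\alpha$). This proves (3) at level $j$.

#### B.1.3 Passage to the limit

By (3), $S^j(X^{D_n})$ converges in $L^{p/j}$ to a limit $\bar S^j$ with $\|\bar S^j\|_{p/j}\lesssim1$. Sum (3) along the chain from $\pi$ to $D_n$ and let $n\to\infty$. This proves (1) with $\bar S^j$ in place of $S^j(X)$. It remains to construct the rough path and identify its signature.

Let $\mathbf X^\pi_t$ be $S(X^\pi)_{0,t}$ truncated at level $\lfloor p\rfloor$. We have $\|\mathrm d(\mathbf X^\pi_s,\mathbf X^\pi_t)\|_p\lesssim(t-s)^\alpha$ for all $s<t$. For $s,t\in\pi$ this follows by scaling. Within one cell it follows from linearity and $\alpha\le1$. The triangle inequality gives the general case.

Given $q\in(1/\alpha,p)$, choose $a\in(1/q,\alpha)$. By Appendix A, the $(a-1/p)$-Hölder norm and the $(1/a)$-variation norm of $\mathbf X^\pi$ are bounded in $L^p$, uniformly in $\pi$.

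Fix $t>0$. By scaling, the truncated signature of the interpolation along $(\pi\cap[0,t])\cup\{t\}$ converges in probability as $|\pi|\to0$. Its distance from $\mathbf X^\pi_t$ is $O(|\pi|^\alpha)$ in $L^p$, since the two paths differ only in their last segment. So $\mathbf X^\pi_t$ converges in probability.

The Hölder bound now makes $\mathbf X^\pi$ Cauchy in probability for the supremum distance as $|\pi|\to0$. The variation bound makes it Cauchy in probability for the $q$-variation distance. Its projection to level $\lfloor q\rfloor$ therefore converges to a geometric $q$-rough path, and the limit is the same along every sequence with vanishing mesh. By continuity of the signature, all levels converge in probability. Hence $\bar S^j=S^j(X)$. ∎

### B.2 Proof of Theorem 2.5

By (1), $S^{\mathbf I}(X^n)$ is the almost sure limit of $S^{\mathbf I}(X^{n,D_l})$ as $l\to\infty$. It is thus a fixed measurable function of $X^n$. The errors
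$$e_n=S^{\mathbf I}(X^{n,\pi_{N,n}})-S^{\mathbf I}(X^n)$$
are functions of $X^n$ and satisfy $\|e_n\|_m\lesssim|\pi_{N,n}|^\eta$. Part 1 follows from Minkowski's inequality and the $L^m$ ergodic theorem.

For part 2, set $\mathsf a(0)=1$. The covariance inequality gives
$$\mathbb E\Big|\sum_{n=1}^N(e_n-\mathbb Ee_n)\Big|^2\lesssim\sum_{n,n'\le N}\mathsf a(|n-n'|)^{1-2/m}\|e_n\|_m\|e_{n'}\|_m\lesssim\sum_{n\le N}\|e_n\|_m^2\lesssim N\kappa_N .$$
For independent paths the final bound is immediate. Hence
$$\big\|\sqrt N(\hat\phi_N-\phi-b_N)-\sqrt N(\bar\phi_N-\phi)\big\|_2^2\lesssim\kappa_N\le1 .$$
By Ibragimov's theorem and the Cramér–Wold device, $\sqrt N(\bar\phi_N-\phi)$ converges in law to $\mathcal N(0,\Sigma)$. Its covariance matrix converges to $\Sigma$. For independent paths, use the classical CLT. All assertions now follow from Slutsky's lemma and $|b_N|\lesssim\kappa_N$. ∎

### B.3 Proof of Corollary 2.7

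We adapt the subseries argument of Carlstein (1986). Put
$$U_i=L^{-1/2}\sum_{(i-1)L<n\le iL}\big(S^{\mathbf I}(X^n)-\phi\big),\qquad\hat U_i=\sqrt L\,(\hat\phi_{N,i}-\hat\phi_N).$$
By Minkowski's inequality and Theorem 2.5.2,
$$\frac1B\sum_{i=1}^B\mathbb E|\hat U_i-U_i|^2\lesssim\frac{(N\kappa_N)^2}{BL}+L\big(N^{-1}+\kappa_N^2\big)\longrightarrow0 .$$
By Cauchy–Schwarz, it is enough to show that $B^{-1}\sum_iU_iU_i^{\mathsf T}\to\Sigma$ in $L^1$.

The $U_i$ share one law. It converges to $\mathcal N(0,\Sigma)$ together with its second moments, so the variables $|U_i|^2$ are uniformly integrable. For bounded measurable $f$, the covariance inequality gives
$$\operatorname{Var}\Big(\frac1B\sum_if(U_i)\Big)\lesssim\|f\|_\infty^2\big(B^{-1}+\mathsf a(L)\big)\longrightarrow0 .$$
Apply this to the entries of $uu^{\mathsf T}\mathbf 1_{\{|u|\le R\}}$, and then let $R\to\infty$. ∎

### B.4 Proof of Theorem 2.8

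> ***Sketch of proof.*** *In the first third of the interval, the process accumulates an area whose sign cannot be seen on the grid. In the last third it moves along a line, either with that sign or against it. The grid does not distinguish the two choices, but the third signature level does. Huber (2026, Section 8) also compares laws with the same grid data, using a different, Gaussian construction.*

It suffices to take $d=2$. It also suffices to verify the assumptions with some constant independent of $h$, since the process can then be multiplied by a small number. Let $M=\lfloor1/(3h)\rfloor$, so that $\frac15\le Mh\le\frac13$.

#### B.4.1 Reduction to a hidden area

Let $Y$ be a process that satisfies the assumptions and is constant after time $Mh$. Put
$$Z=S^{(1,2)}(Y)-S^{(1,2)}(Y^\pi).$$
Suppose that
$$\big((Y_t)_{t\in\pi},Z\big)\overset{\mathcal L}=\big((Y_t)_{t\in\pi},-Z\big),\qquad\mathbb E|Z|\gtrsim h^\eta. \tag{8}$$
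Define $X^\pm_t=Y_t\pm\operatorname{sgn}(Z)(3t-2)^+\mathbf e_1$. These processes are adapted and satisfy (A$\alpha$). We check the remaining condition, (B$\beta$) or (C$\beta$), in three cases.

- If $t\le\frac23$, it is the condition for $Y$.
- If $s\ge\frac13$, the increments in $[s,t]$ are multiples of $\mathbf e_1$ of size at most $3(t-s)$. So $A_{s,u,t}=0$, and (B$\beta$) holds because $\beta\le2$.
- Otherwise $t-s>\frac13$, and it follows from (A$\alpha$).

By (8), $X^+$ and $X^-$ have the same law on $\pi$. Chen's relation gives
$$S^I(X^\pm)=S^I(Y)\pm\operatorname{sgn}(Z)\big(S^{(1,2)}(Y^\pi)+Z\big).$$
The variable $\operatorname{sgn}(Z)S^{(1,2)}(Y^\pi)$ is centred by (8). Hence $\mathbb ES^I(X^+)-\mathbb ES^I(X^-)=2\mathbb E|Z|$. To prove part 1, it remains to construct $Y$.

#### B.4.2 The three constructions

Fix a Lipschitz $1$-periodic function $f=(f_1,f_2)$ with $f(0)=0$ and $\int_0^1f_1\,df_2=1$. Let $\xi_i,\xi_i'$, $i\ge0$, be independent symmetric signs.

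**The case $\eta=\beta-1$.** Put $Y_t=h^{\beta/2}\big(f_1(t/h),\xi_0f_2(t/h)\big)$ for $t\le Mh$, with $\xi_0$ known at time zero. Then $|Y_{s,t}|\lesssim(t-s)^{\beta/2}$ surely. Since $\beta\ge2\alpha$, this implies (A$\alpha$), (B$\beta$) and (C$\beta$). The process vanishes on $\pi$, and $Z=\xi_0Mh^\beta$. So (8) holds.

**Case (b) with $\eta=2\alpha-\frac12$.** For $0\le i<M$ and $t\in[ih,(i+1)h]$, put
$$Y_t=h^\alpha\big(\xi_if_1(t/h),\ \xi_i'f_2(t/h)\big).$$
Let $\mathcal F_t$ be generated by the signs with $ih\le t$. We have $|Y_{s,t}|\lesssim h^\alpha\min\{1,(t-s)/h\}\le(t-s)^\alpha$. We check (C$\beta$) in three cases, omitting the indices of $A$ and $G$.

- If $s-v\ge h$, the path on $[s,1]$ is independent of $\mathcal F_v$. Its law is invariant under a change of sign of either coordinate. Changing one sign gives $\mathbb EA=0$, and changing both gives $\mathbb E([G,A])=0$. So both conditional expectations vanish.
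- If $s-v<h\le t-s$, then $t-v\le2(t-s)$, and (A$\alpha$) suffices.
- If $s-v<h$ and $t-s<h$, then $t-v<2h$. Hence $|A|\lesssim h^{2\alpha-2}(t-s)^2\lesssim(t-s)^\beta(t-v)^{2\alpha-\beta}$. Also $|G-Y_v|\lesssim(t-v)^\alpha$.

The process vanishes on $\pi$, and $Z=h^{2\alpha}\sum_{i<M}\xi_i\xi_i'$. Khintchine's inequality gives $\mathbb E|Z|\gtrsim h^{2\alpha-1/2}$. So (8) holds.

**Case (a) with $\eta=\zeta$ and $\alpha\le\frac12$.** Here $0<\zeta\le\frac12$. Put $\nu=\lceil M^{2\zeta}\rceil$ and $L=\lfloor M/\nu\rfloor$. Then $\nu\asymp h^{-2\zeta}$, $L\ge1$ and $\nu Lh\ge\frac1{10}$.

Let $U$ be uniform on $\{0,\dots,L-1\}$. Call the cell $[ih,(i+1)h]$ *active* if $i\in\{U,U+L,\dots,U+(\nu-1)L\}$. Let the clock $\tau$ start at zero, have slope $1/(\nu h)$ on active cells, and be constant elsewhere.

Each cell is active with probability at most $1/L$, so $\mathbb E\tau_{s,t}\le10(t-s)$. The interval $[s,t]$ meets at most $2+(t-s)/(Lh)$ active cells, so
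$$\tau_{s,t}\le\min\Big\{\frac{t-s}{\nu h},\ \frac2\nu+10(t-s)\Big\}\lesssim(t-s)^{2\zeta}.$$
Here the first bound is used for $t-s\le h$, and the second for $t-s>h$. Combining the mean bound with the sure bound,
$$\mathbb E\,\tau_{s,t}^{p/2}\lesssim(t-s)^{1+\zeta(p-2)}=(t-s)^{\alpha p}. \tag{9}$$

Let $W$ be a planar Brownian motion independent of $U$, and put $Y_t=W_{\tau_t}$. This is a martingale in the filtration generated by $U$ and the past of $Y$, so (B$\beta$) holds. Condition (A$\alpha$) follows from (9).

The variable $Z$ is the sum of $\nu$ independent Lévy areas, each over a time $1/\nu$. Thus $\mathbb EZ^2=1/(4\nu)$ and $\mathbb EZ^4\lesssim\nu^{-2}$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\gtrsim\nu^{-1/2}\asymp h^\zeta.$$
Reversing the order of the Brownian increments inside each active cell preserves the law and the grid values, and changes the sign of $Z$. So (8) holds, and part 1 is proved.

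#### B.4.3 The minimax rate

The upper bound is Theorem 2.5.2 with $m=p/3$. Any estimator has the same distribution under the two laws of part 1, so the triangle inequality gives a lower bound of order $h^\eta$.

For the term $N^{-1/2}$, fix a Lipschitz path $x$ with $x_0=0$, $S^I(x)\ne0$ and a small Lipschitz constant. Let $X=x$ with probability $\theta$, and $X=0$ otherwise. These laws belong to $\mathcal P$.

Take $\theta=\frac12$ and $\theta=\frac12+\frac1{4\sqrt N}$. The Kullback–Leibler divergence of the second sample law from the first is at most $\frac14$. By Pinsker's inequality, their total variation distance is less than $\frac12$. The two targets differ by $|S^I(x)|/(4\sqrt N)$. Le Cam's two-point argument gives a lower bound of order $N^{-1/2}$. ∎

### B.5 Proof of Proposition 2.9

For $n\ge2$, let $\tau^{(n)}$ be the clock of Appendix B.4.2 with $h=2^{-n}$. It has $\nu_n\asymp2^{2n\zeta}$ active cells, and (9) is valid for every $p\ge4$. Put $\tau=\sum_{n\ge2}n^{-2}\tau^{(n)}$. The series converges uniformly, because $\tau^{(n)}_1=1$. By (9) and Minkowski's inequality, $\|\tau_{s,t}\|_{p/2}\lesssim(t-s)^{2\alpha}$.

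Let $X_t=W_{\tau_t}$, where $W$ is a planar Brownian motion independent of the clocks. Then $X$ satisfies (A$\alpha$). Include the whole clock $\tau$ in every conditioning $\sigma$-algebra. Given $\tau$, the increments of $X$ over disjoint intervals are independent and centred. So the variables
$$X_{s,t},\qquad X_{s,u}\otimes X_{u,t},\qquad X_{s,u}\otimes X_{u,t}^{\otimes2},\qquad X_{s,u}^{\otimes2}\otimes X_{u,t}$$
have conditional mean zero given $\tau$ and the increments outside $[s,t]$. These are the variables in (A$\delta$), (A$\beta$) and (A$\gamma$).

Given $\tau$, the difference $S^{(1,2)}(X)-S^{(1,2)}(X^{D_n})$ is a sum of independent centred Lévy areas. Its conditional variance is
$$\frac14\sum_{[s,t]\in D_n}\tau_{s,t}^2\ \ge\ \frac1{4n^4\nu_n},$$
which proves the claim. ∎

## C Volterra Processes

### C.1 Proof of Proposition 3.1

> ***Sketch of proof.*** *The kernel is scalar, so the covariation of two increments is a symmetric matrix and drops out of the area. In the third-order term, the main contribution is a conditional covariance between the volatility and an increment. The regularity of the volatility makes it small.*

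In this appendix, implicit constants may also depend on $\rho$ and on the bounds for $g$ and $c$. Write $dM=\sigma\,dW$ and $g_{a,b}(r)=g(b-r)-g(a-r)$, so that $X_{a,b}=\int g_{a,b}\,dM$. The BDG and Minkowski inequalities give $\|\int f\,dM\|_p\lesssim\|f\|_{L^2(\mathbb R)}$ for deterministic $f$.

Fix $0\le v\le s<u<t\le1$ and put $\ell=t-s$. For $[a,b]\subseteq[s,t]$, the assumptions on $g$ give
$$|g_{a,b}(r)|\lesssim\ell\,(t-r)^{H-3/2}\quad\text{for }r\le t-2\ell,\qquad\int g_{a,b}(r)^2\,dr\lesssim\ell^{2H}. \tag{10}$$
This proves (A$\alpha$) with $\alpha=H$. It also shows that the martingales $x_r=\mathbb E_rX_{s,u}$ and $y_r=\mathbb E_rX_{u,t}$ satisfy
$$\|x_r\|_p+\|y_r\|_p\lesssim\ell\,(\ell+t-r)^{H-1},\qquad r\le t. \tag{11}$$

*The area.* The covariation of $x$ and $y$ has the symmetric density $g_{s,u}(r)g_{u,t}(r)c_r$. By Itô's formula, the commutator $Q_r=x_r\otimes y_r-y_r\otimes x_r$ is therefore a martingale, with
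$$dQ_r=\big[dM_r,\ g_{s,u}(r)y_r-g_{u,t}(r)x_r\big],\qquad Q_t=2A_{s,u,t}.$$
By (11),
$$\|\mathbb E_vA_{s,u,t}\|_{p/2}=\tfrac12\|Q_v\|_{p/2}\lesssim\ell^2(t-v)^{2H-2}.$$
Since $\beta<2$ and $\ell\le t-v$, this gives the first half of (C$\beta$).

*The third-order term.* The vector $G_{s,u,t}-X_v$ is the average of $X_{v,w}$ over $w\in\{s,u,t\}$. So it suffices to bound $\mathbb E_v(X_{v,w}\otimes Q_t)$ for these three values of $w$.

The martingale $z_r=\mathbb E_rX_{v,w}$ satisfies $dz_r=g(w-r)\,dM_r$ for $r>v$. By the product rule, $\mathbb E_v(z_t\otimes Q_t)=z_v\otimes Q_v+R$, where
$$\|z_v\otimes Q_v\|_{p/3}\lesssim\ell^2(t-v)^{3H-2}.$$
Each entry of $R$ is a signed sum of four integrals of the form
$$\int_v^tg(w-r)\,g_{a,b}(r)\,\mathbb E_v(c_r^{ij}\omega_r)\,dr. \tag{12}$$
Here $[a,b]$ is $[s,u]$ or $[u,t]$, and $\omega$ is a coordinate of $x$ or $y$.

We first bound the deterministic factor. Use Cauchy–Schwarz on $[t-2\ell,t]$ and the pointwise bound in (10) elsewhere. Since $H<\frac12$,
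$$\int_{-\infty}^t|g(w-r)g_{a,b}(r)|\,dr\lesssim\ell^{2H}+\ell\int_{2\ell}^\infty r^{2H-2}\,dr\lesssim\ell^{2H}. \tag{13}$$

For the conditional expectation, put $r_0=r$ and $r_n=\max\{v,r-2^n\ell\}$ for $n\ge1$. Since $\omega$ is a martingale and $c$ is adapted,
$$\mathbb E_v(c_r\omega_r)=\omega_v\,\mathbb E_vc_r+\sum_{n:\,r_n>v}\mathbb E_v\big((c_r-c_{r_{n+1}})(\omega_{r_n}-\omega_{r_{n+1}})\big).$$
In this finite sum $\ell+t-r_n\ge2^n\ell$. By (11) and the regularity of $c$, the $n$-th term has $L^{p/3}$ norm $O(\ell\,(2^n\ell)^{H+\rho-1})$. As $H+\rho<1$, summing gives
$$\|\mathbb E_v(c_r\omega_r)\|_{p/3}\lesssim\ell\,(t-v)^{H-1}+\ell^{H+\rho}.$$

Inserting this bound and (13) into (12), we obtain
$$\|\mathbb E_v(X_{v,w}\otimes Q_t)\|_{p/3}\lesssim\ell^2(t-v)^{3H-2}+\ell^{1+2H}(t-v)^{H-1}+\ell^{3H+\rho}.$$
Each term is at most $\ell^\beta(t-v)^{3H-\beta}$, because $\beta=3H+\rho<1+2H<2$ and $\ell\le t-v\le1$. This is the second half of (C$\beta$).

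Finally, $\rho>\frac12-H$ means $\beta>2H+\frac12$, so Theorem 2.3(b) gives $\eta=2H-\frac12$. ∎
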